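# Single-Broadcast Gossiping without a Crossbar

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the gossiping algorithms of De Florio and Blondia, each of $n$ single-port, half-duplex processors first receives, then sends its value directly to all the others, and then receives again. Their pipelined algorithm takes $3(n-1)$ steps on a crossbar. The family is studied here on switches that offer only certain permutations. If these connect all pairs and commute, and $k$ of them may be used in each step, the best member of the family takes $\Theta(n+(n\log n)/k)$ steps. The lower bound holds for every placement of the processors, every sending order and every program of the switch. Letting each processor split its broadcast in two reduces the length to $O(n)$, even for $k=1$. Over all switches on which unconstrained gossiping takes linear time, the worst-case optimum of the family is $\Theta(n^{3/2})$.

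## 1 Introduction

Replicated voters and consensus protocols need each participant to deliver a value to every other one, a task known as gossiping [2]. De Florio and Blondia [3] proposed a family of algorithms for it with a very simple control. Processor $i$ waits for $i$ messages, performs all its sendings in an order given by a permutation, and collects the remaining messages. For one choice of the permutations the broadcasts overlap like instructions in a pipeline, and the efficiency is $2/3$ however large the system is.

That analysis assumes a crossbar, and [3] closes by asking about optimal members on other communication infrastructures. The sequel [4] adapts the permutations to a limited *number* of channels. We limit instead the *patterns* in which the channels can be set. A barrel shifter, for instance, offers the cyclic shifts, the flip control of Batcher's network [1] offers the maps $x\mapsto x\oplus g$, and a rotor switch [6] offers a fixed list of matchings. A shifter has enough bandwidth to gossip in linear time, so one might expect some member of the family to do so.

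We prove that none does. The results below concern $n$ single-port, half-duplex processors that do not forward messages.

* Suppose that the settings of the switch commute and connect all pairs, and that $k$ of them may be used per step. Then every member of the family takes at least $\frac{n}{40k}\ln\frac n2$ steps, however the processors are placed. The optimum is $\Theta(n+(n\log n)/k)$. Thus the best efficiency for $k=1$ is $\Theta(1/\log n)$, and constant efficiency is attainable exactly when $k=\Omega(\log n)$.
* On the same switches, with $k=1$, two partial broadcasts per processor suffice for length $O(n)$.
* If any switch allows unconstrained gossiping in $T$ steps, some member of the family takes at most $3n\sqrt T$ steps. For large $n$ there are switches with $T=O(n)$ on which this order is necessary.

The first lower bound is the main result. It is easy when the processors sit around a shifter in their natural order. The difficulty is to exclude all other placements, on all commutative switches.

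We know of no earlier bounds for this family under restricted settings. A related question arises in sports scheduling, where the rounds are prescribed and the home–away patterns are optimized [7]. There one wants roles to alternate often, whereas here they may change only twice.

Section 2 gives the model. Sections 3, 4 and 5 treat three kinds of switch. Section 6 studies two ways to remove the logarithmic loss, Sect. 7 applies the results to the barrel shifter, and Sect. 8 concludes.

## 2 A Formal Model

**Definition 1 (switch, width).** There are $n=N+1\ge2$ nodes. A *switch* is a set of permutations of the nodes, called *settings*, such that every node is mapped to every other node by some setting. At *width* $k$, up to $k$ settings are chosen in each time step, and $x$ may send to $y$ only if one of them maps $x$ to $y$. Settings can be changed at no cost, and connections may be left unused.

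The crossbar is the switch containing all permutations.

**Definition 2 (schedule, length, efficiency).** A *schedule* delivers exactly one message directly from $x$ to $y$ for every ordered pair of distinct nodes. A message takes one step, and each node takes part in at most one message per step. The number of steps is the *length* $\lambda$. Each node is busy in $2N$ steps, so $\lambda\ge 2N$. The *efficiency* is $\varepsilon=2N/\lambda$.

**Definition 3 (placement, run).** A *placement* labels the nodes as processors $0,\dots,N$. A *run* is a schedule with a placement in which processor $i$ receives $i$ messages, then sends $N$, and then receives $N-i$. Waiting is allowed anywhere. The least length of a run at width $k$, over all placements, is denoted by $\Lambda_k$.

Runs are the executions of the automata of [3, Algorithm 1], with an arbitrary permutation for each processor. The first lemma shows that they cover all schedules with one broadcast per node.

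**Lemma 1.** *A schedule is a run for some placement if and only if no node receives between two of its sendings. In a run, let $s_i$ and $e_i$ be the first and last steps in which processor $i$ sends. If $i<j$, then $s_i<s_j$, the message $i\to j$ is sent in $[s_i,s_j)$, and the message $j\to i$ is sent after $e_i$.*

PROOF. The condition is clearly necessary. Assume it, and take distinct nodes $x,y$ with $s_x\le s_y$. The message $y\to x$ is sent in $[s_y,e_y]\setminus[s_x,e_x]$. It therefore comes after $e_x$, and $e_x<e_y$. The message $x\to y$ is sent in $[s_x,e_x]\setminus[s_y,e_y]$. It therefore comes before $s_y$, and $s_x<s_y$.

Hence a node receives, before its broadcast, from exactly those nodes that start earlier. Labelling the nodes by starting time gives a run, and no other labelling does. ∎

We call $[s_i,s_j)$ the *window* of the interval of labels $\{i,\dots,j\}$. Within an interval, every message from a lower to a higher label is sent during the window. Disjoint intervals have disjoint windows.

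**Definition 4 (sweep).** Given a placement, a *forward sweep* is a sequence of steps divided into consecutive, possibly empty stages $1,\dots,N$. Every message of stage $p$ goes from a label less than $p$ to a label at least $p$. In a *backward sweep* the stages have the same order, but the messages go in the opposite direction.

**Lemma 2.** *During a forward sweep followed by a backward sweep, no processor receives between two of its sendings. If the sweeps together deliver every message once, they form a run.*

PROOF. In the forward sweep, processor $i$ can only receive up to stage $i$ and only send afterwards. In the backward sweep it can only send up to stage $i$ and only receive afterwards. ∎

## 3 First Case: Reflections

The pipelined algorithm uses very little of the crossbar. The following run and its length are from [3]. We only record which settings it needs.

**Proposition 3.** *On the switch consisting of the $n$ reflections $x\mapsto t-x$ of $\mathbb Z_n$, we have $\Lambda_1\le3N$.*

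PROOF. Place processor $i$ at node $i$. Send $i\to j$ at step $i+j$ if $i<j$, and at step $n+i+j$ if $i>j$. Processor $i$ receives in steps $i,\dots,2i-1$, sends in steps $2i+1,\dots,2i+N$, and receives in steps $n+2i+1,\dots,n+i+N$. This is a run ending at step $3N$. Every message $i\to j$ of step $t$ satisfies $j\equiv t-i\pmod n$. ∎

Thus $n$ settings can be enough for efficiency $2/3$.

## 4 Second Case: Commutative Switches

Suppose now that the settings commute with each other. They generate a transitive abelian group $\Gamma$. An element of $\Gamma$ that fixes a node fixes its whole orbit, and so is the identity. We may therefore identify the nodes with the elements of $\Gamma$, written additively. Apart from the identity, the settings are then exactly the translations $x\mapsto x+g$ with $g\ne0$. We call $y-x$ the *difference* of the message $x\to y$. At width $k$, a step may contain messages of at most $k$ differences.

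The messages of one difference form disjoint cycles and can be delivered in three steps. So a schedule of length at most $3N$ always exists at width 1. Runs behave differently.

**Proposition 4.** *For every commutative switch on $n$ nodes and every $k\ge1$,*
$$\Lambda_k\ \ge\ \frac{n}{40k}\,\ln\frac n2 .$$

### 4.1 The Lower Bound

Suppose that many messages of one difference are sent together. Their receivers form a translate of their senders. Every difference between two of these senders then occurs again between two receivers, in a later window, and has to be paid for again. The proof accumulates this effect over all scales. The exchange of sides in a parallelogram on which it rests is familiar from the study of additive energy [5, 8].

Fix a run of length $\lambda$ at width $k$, and identify each processor with its element of $\Gamma$. Split the interval of all labels into two intervals whose sizes differ by at most one, and continue down to singletons. We call the resulting intervals *blocks*. They form a binary tree of depth at most $\log_2n+1$.

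**Definition 5 ($g$-block, $g$-head).** For $g\ne0$, a *$g$-block* is a block containing elements $x,y$ with $y-x=g$. The $g$-blocks form a subtree containing the root. A *$g$-head* is either the root or a $g$-block whose sibling is also a $g$-block. For a $g$-block $J$, let $d_g(J)$ be the number of edges from $J$ up to the nearest $g$-head. It is zero if $J$ is itself a $g$-head.

**Definition 6 (weight).** Put $\theta=1/\sqrt2$. For $x\neq y$, let $g=y-x$, and let $J$ be the smallest block containing both. Let $A\ni x$ and $B\ni y$ be the children of $J$. Define
$$F(x,y)=\{z\in A: z+g\in B\},\qquad w(x,y)=\frac{\theta^{\,d_g(J)}}{|F(x,y)|}.$$
Note that $x\in F(x,y)$.

We bound the total weight from above and from below.

**Lemma 5.** $\displaystyle\sum_{x\ne y}w(x,y)\le\frac{8k\lambda}{1-\theta}$, *where the sum is over ordered pairs.*

PROOF. Let $u_g$ be the number of steps containing a message of difference $g$, so that $\sum_gu_g\le k\lambda$. Let $\ell_g$ be the number of leaves of the tree of $g$-blocks. These leaves are disjoint intervals, and the window of each contains a message of difference $g$ or $-g$. Hence $\ell_g\le u_g+u_{-g}$, and
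$$\sum_{g\neq0}\ell_g\le2k\lambda. \tag{1}$$

The tree of $g$-blocks has $\ell_g-1$ vertices with two children, so there are $2\ell_g-1$ heads. A $g$-block that is not a head is the only child of its parent in that tree. The $g$-blocks with a given nearest head therefore form a path descending from it. Consequently
$$\sum_{g\text{-blocks }J}\theta^{\,d_g(J)}\le\frac{2\ell_g}{1-\theta}. \tag{2}$$

Now fix $g$, a $g$-block $J$, and one of the two orderings $(A,B)$ of its children. The pairs $(x,x+g)\in A\times B$, if there are any, all have the same set $F$, and there are $|F|$ of them. Their weights add up to $\theta^{d_g(J)}$. Summing over the two orderings, over $J$ and over $g$, and using (2) and (1), gives the claim. ∎

**Lemma 6.** *For every $x$, $\displaystyle\sum_{y\ne x}w(x,y)\ge\theta\ln\frac n2$.*

PROOF. Let $\{x\}=J_0\subset J_1\subset\dots\subset J_D=\Gamma$ be the blocks containing $x$. For $1\le m\le D$ put
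$$c_m=\sum_{y\in J_m\setminus J_{m-1}}w(x,y),\qquad f_m=\max_{y\in J_m\setminus J_{m-1}}|F(x,y)|,$$
and put $f_{D+1}=n$.

We claim that for each $1\le r\le D+1$ there is a set $F$, with $x\in F\subseteq J_{r-1}$ and $|F|=f_r$, such that
$$J_{r-1}\text{ is a }(z-x)\text{-head for every }z\in F\setminus\{x\}. \tag{3}$$
For $r=D+1$ take $F=\Gamma$, since the root is always a head. For $r\le D$ take a set $F=F(x,y)$ attaining $f_r$, and let $g=y-x$. If $z\in F\setminus\{x\}$, then $x$ and $z$ lie in $J_{r-1}$, while $x+g$ and $z+g$ lie in its sibling. By commutativity, the translation taking $x$ to $z$ also takes $x+g$ to $z+g$. Both blocks are therefore $(z-x)$-blocks, which proves (3).

Let $1\le m<r$ and $z\in F\cap(J_m\setminus J_{m-1})$. The smallest block containing $x$ and $z$ is $J_m$, and (3) gives $d_{z-x}(J_m)\le r-1-m$. Thus
$$w(x,z)\ge\theta^{\,r-1-m}/f_m .$$
These weights add up to at most $c_m$, so there are at most $\theta^{m+1-r}c_mf_m$ such elements $z$. Counting all the elements of $F$ gives
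$$f_r\le1+\sum_{m=1}^{r-1}\theta^{\,m+1-r}c_mf_m .$$
With $v_r=\theta^{r-1}f_r$, this implies
$$v_r\le1+\sum_{m=1}^{r-1}\theta c_mv_m\qquad(1\le r\le D+1).$$
By induction on $r$, as in the discrete Gronwall inequality, $v_r\le\prod_{m<r}(1+\theta c_m)$. Taking $r=D+1$ and using $D\le\log_2n+1$, we obtain
$$\sqrt{n/2}\ \le\ \theta^Dn\ =\ v_{D+1}\ \le\ \exp\Bigl(\theta\sum_{m=1}^Dc_m\Bigr).$$
Take logarithms and use $1/(2\theta)=\theta$. ∎

PROOF OF PROPOSITION 4. Summing Lemma 6 over $x$ and comparing with Lemma 5 gives
$$8k\lambda\ge\theta(1-\theta)\,n\ln(n/2).$$
Finally, $\theta(1-\theta)=(\sqrt2-1)/2>1/5$. ∎

### 4.2 A Matching Member of the Family

Write $\Gamma=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_r}$ with every $n_j\ge2$, and represent the $j$-th coordinate by an integer in $[0,n_j)$. The *lexicographic placement* labels the elements in lexicographic order.

**Lemma 7.** *Under the lexicographic placement there are sets $C_g\subseteq\{1,\dots,N\}$, for $g\ne0$, with the following property. Whenever $x$ and $x+g$ have labels $i<i'$, respectively, some $p\in C_g$ satisfies $i<p\le i'$. Moreover,*
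$$\sum_{g\neq0}|C_g|\le n\log_2n,\qquad\sum_{g\neq0}\sqrt{|C_g|}\le7n .$$

PROOF. Let the first nonzero coordinate of $g$ be the $j$-th, and let its value be $d$. If $x$ precedes $x+g$, they agree in the first $j-1$ coordinates, and their $j$-th coordinates are $x_j$ and $x_j+d<n_j$. The interval $(x_j,x_j+d]$ contains a multiple of $d$. We may thus take for $C_g$ the labels of all elements
$$(z_1,\dots,z_{j-1},md,0,\dots,0),\qquad 0<md<n_j .$$

Put $P_j=n_1\cdots n_j$ and $P_0=1$. Then $|C_g|=P_{j-1}\lfloor(n_j-1)/d\rfloor\le P_j/d$, and there are $n/P_j$ elements $g$ with given $j$ and $d$. Since $1/d\le\log_2(1+1/d)$,
$$\sum_g|C_g|\le n\sum_j\sum_{d=1}^{n_j-1}\frac1d\le n\sum_j\log_2n_j=n\log_2n .$$
Since $P_{j-1}\ge2^{j-1}$,
$$\sum_g\sqrt{|C_g|}\le\sum_j\frac n{\sqrt{P_j}}\sum_{d=1}^{n_j-1}\frac1{\sqrt d}\le\sum_j\frac{2n}{\sqrt{P_{j-1}}}\le7n.\qquad∎$$

**Proposition 8.** *Every commutative switch has $\Lambda_1\le2n\log_2n$. Hence $\Lambda_1=\Theta(n\log n)$, and the best efficiency of a run at width 1 is $\Theta(1/\log n)$.*

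PROOF. Give stage $p$ one step for each $g$ with $p\in C_g$. By Lemma 7, every message from a label $i$ to a label $i'>i$ can be assigned to a step for its difference in a stage $p$ with $i<p\le i'$. The messages of one step have distinct senders and distinct receivers, and $p$ separates the senders from the receivers. This is a forward sweep of at most $n\log_2n$ steps.

Reversing every message gives a backward sweep. Apply Lemma 2 and Proposition 4. ∎

Table 1 shows the resulting run for $\mathbb Z_4$.

| id \ step | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| 0 | $S_1$ | · | $S_2$ | · | $S_3$ | $R_1$ | · | $R_2$ | · | $R_3$ |
| 1 | $R_0$ | $S_2$ | $S_3$ | · | · | $S_0$ | $R_2$ | $R_3$ | · | · |
| 2 | · | $R_1$ | $R_0$ | $S_3$ | · | · | $S_1$ | $S_0$ | $R_3$ | · |
| 3 | · | · | $R_1$ | $R_2$ | $R_0$ | · | · | $S_1$ | $S_2$ | $S_0$ |
| difference | 1 | 1 | 2 | 1 | 3 | 3 | 3 | 2 | 3 | 1 |

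*Table 1. A run on a shifter with four nodes, with $\lambda=10$ and $\varepsilon=60\%$. $S_j$ denotes sending to $j$, $R_j$ denotes receiving from $j$, and a dot denotes an unused slot.*

## 5 Third Case: Random Switches

Without algebraic structure the loss can be polynomial. We first bound it for every switch.

**Proposition 9.** *If a switch admits a schedule of length $T$ at width $k$, then $\Lambda_k\le3n\sqrt T$.*

PROOF. Take any placement, put $m=\lceil\sqrt T\rceil$, and cut the labels into consecutive intervals of size $m$, the last possibly smaller. A message $i\to j$ with $i<j$ in the same interval gets a step of its own in stage $j$. Whenever $p>0$ is the first label of an interval, stage $p$ also replays the given schedule, keeping only the messages from the preceding interval to labels at least $p$.

This forward sweep delivers all messages from lower to higher labels. It has at most
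$$\frac{n(m-1)}2+\frac nm\,T\le\frac32\,n\sqrt T$$
steps. A backward sweep is obtained in the same way, and Lemma 2 applies. ∎

**Proposition 10.** *For all sufficiently large $n$ there is a switch with at most $4n$ settings which, at width 1, admits a schedule of length at most $8n$ but has $\Lambda_1\ge n^{3/2}/4$.*

PROOF. Colour the edges of the complete graph on the nodes one at a time, using $4n$ colours. Each edge takes a uniformly random colour among those not yet present at its endpoints. More than $2n$ colours are always available. Each colour class is a matching, and defines the setting that exchanges the endpoints of its edges. Two steps per colour give a schedule.

Put $m=\lceil3\sqrt n\rceil$. Fix $m$ nodes and $n$ colours. Whatever the earlier choices, an edge takes one of these colours with probability at most $1/2$. So the probability that some $m$ nodes span at most $n$ colours is at most
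$$n^m\,2^{4n}\,2^{-m(m-1)/2}=2^{-n/2+o(n)}.$$
For large $n$ we can therefore fix a colouring in which every $m$ nodes span more than $n$ colours.

In any run, the window of $m$ consecutive labels then has more than $n$ steps. There are $\lfloor n/m\rfloor$ disjoint such windows, so $\lambda\ge n\lfloor n/m\rfloor\ge n^{3/2}/4$ for large $n$. ∎

## 6 Further Optimizations

We return to commutative switches. The logarithmic factor can be removed by giving more freedom either to the switch or to the automata.

### 6.1 Several Settings per Step

**Proposition 11.** *For every commutative switch and every $k\ge1$,*
$$\Lambda_k=\Theta\Bigl(n+\frac{n\log n}{k}\Bigr),$$
*with absolute implied constants.*

PROOF. The lower bound follows from Proposition 4 and $\lambda\ge2N$. For the upper bound we use the lexicographic placement.

We first show that $m$ consecutive elements have at most $24m$ differences. This is clear for $m=n$. Otherwise put $h_j=n_{j+1}\cdots n_r$, and choose $j$ with $h_j\le m<h_{j-1}$. The elements fall into at most two parts, on each of which the first $j-1$ coordinates are constant. On each part, the $j$-th coordinate takes at most $m/h_j+2\le3m/h_j$ consecutive values. Each of the at most four ordered pairs of parts therefore yields at most $(6m/h_j)h_j=6m$ differences.

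We now build a forward sweep by a dyadic decomposition of the usual Whitney type. A message between labels $i<i'$ with $i'-i\le3$ gets a step of its own in stage $i'$.

For any other pair $i<i'$, let $L=2^\sigma$ be the power of two with $4L\le i'-i<8L$, and let $q$ be the multiple of $L$ in $[i+L,i+2L)$. Put the message in the *batch* $(L,q)$. In this batch,
$$q-2L<i\le q-L,\qquad q+2L<i'<q+7L. \tag{4}$$
A batch thus lies within $9L$ consecutive labels and has at most $216L$ differences. Distribute these among the stages $q,\dots,q+L-1$, at most 216 to each. A message is sent in the stage $p$ that received its difference. By (4),
$$L\le p-i<8L,\qquad L\le i'-p<8L. \tag{5}$$

Stage $p$ serves at most one batch for each $\sigma$. For $\rho\in\{0,1,2\}$ and $1\le e\le216$, consider the messages having the $e$-th difference assigned to this stage by each batch with $\sigma\equiv\rho\pmod3$. No two of them share a processor. Within one batch this holds because they have the same difference and $p$ separates senders from receivers. Between batches it follows from (5), since the ranges $[2^\sigma,2^{\sigma+3})$ are disjoint.

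These messages have at most $\log_2n$ differences, so they can be sent in $\lceil(\log_2n)/k\rceil$ steps. A stage therefore takes at most $3+648\lceil(\log_2n)/k\rceil$ steps. Reversing the messages gives the backward sweep, and Lemma 2 applies. ∎

### 6.2 A Second Broadcast

Suppose that a processor may interrupt its broadcast once in order to receive. Its automaton then has five phases, any of which may be empty: receive, send, receive, send, receive.

**Proposition 12.** *Every commutative switch admits a schedule of this form with length $O(n)$ at width 1. The implied constant is absolute.*

PROOF. We first give each node two coordinates, each ranging over $O(\sqrt n)$ values. Choose $j$ so that $P=n_1\cdots n_{j-1}$ satisfies $P\le\sqrt n<Pn_j$. Then $Q=n_{j+1}\cdots n_r<\sqrt n$. Put $U=\lceil\sqrt n/P\rceil$ and $V=\lceil\sqrt n/Q\rceil$, so that $UV\ge n_j$. Write $x_j=uV+v$ with $0\le u<U$ and $0\le v<V$, and set
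$$\alpha(x)=(x_1,\dots,x_{j-1},u)\in A=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_{j-1}}\times\mathbb Z_{2U},$$
$$\beta(x)=(v,x_{j+1},\dots,x_r)\in B=\mathbb Z_{2V}\times\mathbb Z_{n_{j+1}}\times\dots\times\mathbb Z_{n_r}.$$
Both groups have order at most $4\sqrt n$.

The *type* of a message $x\to y$ is $(g,h)=(\alpha(y)-\alpha(x),\,\beta(y)-\beta(x))$. It is never $(0,0)$. The moduli $2U$ and $2V$ allow the integer differences of $u$ and of $v$ to be recovered, so the type determines $y-x$.

The schedule has two rounds, each consisting of a forward and a backward sweep. The first round orders the nodes lexicographically by $\alpha$, and the second by $\beta$, with ties broken arbitrarily. By Lemma 2, such a schedule has the required form.

Apply Lemma 7 to $A$. For $g\ne0$, all messages of type $(g,h)$ can be delivered in the first round, using one forward step at each cut in $C_g$ and one backward step at each cut in $C_{-g}$. This costs $\gamma_g=|C_g|+|C_{-g}|$ steps, where
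$$\sum_{g\neq0}\gamma_g\le2|A|\log_2|A|,\qquad\sum_{g\neq0}\sqrt{\gamma_g}\le14|A|.$$
Likewise, for $h\ne0$, the type can be delivered in the second round at a cost $\delta_h$ satisfying the corresponding bounds for $B$.

Assign each type to the cheaper round available to it. Since $\min(\gamma_g,\delta_h)\le\sqrt{\gamma_g\delta_h}$, the length is at most
$$\sum_{g\neq0}\gamma_g+\sum_{h\neq0}\delta_h+\sum_{g\neq0}\sum_{h\neq0}\sqrt{\gamma_g\delta_h}\ \le\ O(\sqrt n\log n)+196|A||B|=O(n).\qquad∎$$

## 7 An Applicative Example: the Barrel Shifter

The constant in Proposition 4 is small, so that bound is of asymptotic interest. For the most obvious deployment the leading constant can be found exactly, and the loss shows in small systems.

**Proposition 13.** *On the shifter $\mathbb Z_n$ at width 1, with processor $i$ placed at node $i$, the shortest run satisfies*
$$2\sum_{1\le d<n/2}\Bigl\lfloor\frac Nd\Bigr\rfloor\ \le\ \lambda\ \le\ 2\sum_{d=1}^N\Bigl\lfloor\frac Nd\Bigr\rfloor .$$
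*In particular, $\lambda=2n\ln n+O(n)$.*

PROOF. The upper bound is the run of Proposition 8, since here $|C_d|=\lfloor N/d\rfloor$.

By Lemma 1, the $\lfloor N/d\rfloor$ messages $0\to d$, $d\to2d$, … are sent in distinct steps. So are the messages $d\to0$, $2d\to d$, …, because a processor hears from higher labels only after its broadcast. The two chains have differences $d$ and $-d$. For $1\le d<n/2$ all these differences are distinct modulo $n$, so no two chains share a step. ∎

For instance, sixteen voters placed in this way need at least 74 steps, against 45 for pipelined gossiping on a crossbar.

If the hardware can be rewired, Sect. 3 supplies a remedy. Attach the transmitter of node $x$ to input $-x$ of the shifter, and leave its receiver at output $x$. As maps on the nodes, the settings become the reflections, and Proposition 3 gives length $3N$. By Proposition 4, no rearrangement that moves each transmitter together with its receiver achieves linear length.

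## 8 Conclusions and Future Work

The question of [3] about other infrastructures has been answered, up to absolute constant factors, for all commutative switches at all widths. At width 1 the optimum of the family is $\Theta(n)$ for reflections, $\Theta(n\log n)$ for commutative switches, and $\Theta(n^{3/2})$ for the switches of Proposition 10. All these switches have $O(n)$ settings and allow unconstrained gossiping in $O(n)$ steps. The differences arise from the requirement of a single broadcast. Our results do not address the conjecture of [3] on the best efficiency over a crossbar.

The leading constant of $\Lambda_1$ under the best placement remains open, even for $\mathbb Z_2^r$. We also do not know whether commutativity is essential when the settings are the translations of a group. It was needed in (3), where in a general group one would find only a conjugate of the required difference.

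**Conjecture 14.** *There is $c>0$ such that, for every finite group of order $n\ge2$, the switch of left multiplications has $\Lambda_1\ge c\,n\log n$.*

## References

[1] K. E. Batcher. The flip network in STARAN. In *Proc. International Conference on Parallel Processing*, 1976.

[2] J.-C. Bermond, L. Gargano, A. A. Rescigno, and U. Vaccaro. Fast gossiping by short messages. *SIAM J. Comput.*, 27:917–941, 1998.

[3] V. De Florio and C. Blondia. The algorithm of pipelined gossiping. *Journal of Systems Architecture*, 52(4):235–256, 2006. arXiv:1504.03277.

[4] V. De Florio and C. Blondia. Robust and tuneable family of gossiping algorithms. arXiv:1506.02288.

[5] N. H. Katz and P. Koester. On additive doubling and energy. *SIAM J. Discrete Math.*, 24, 2010.

[6] W. M. Mellette et al. RotorNet: A scalable, low-complexity, optical datacenter network. In *Proc. ACM SIGCOMM*, 2017.

[7] G. Post and G. J. Woeginger. Sports tournaments, home–away assignments, and the break minimization problem. *Discrete Optimization*, 3:165–173, 2006.

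[8] T. Tao and V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.
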